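\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ve{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\tW{\tilde W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{THEOREM}[section]
\newtheorem{Lemma}[Theorem]{LEMMA}
\newtheorem{Proposition}[Theorem]{PROPOSITION}
\newtheorem{Definition}[Theorem]{DEFINITION}
\newtheorem{Remark}[Theorem]{REMARK}

\title{The Degenerate HJB Equation of Mean-Variance Control and the Error of Its Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-variance control of a diffusion, in the weak formulation, with a running and a terminal reward and coefficients of linear growth. The HJB equation degenerates in the accumulated reward. Aivaliotis and Veretennikov obtained Sobolev solutions after adding a noise of size $\ve$ to this variable, with an error $O(\ve)$. For a risk-averse investor we reduce the error to $O(\ve^2)$, both for the value and for the strategies, without smoothness or nondegeneracy of the coefficients. The constant for the value is optimal. If the diffusion matrix of the original process is continuous and nondegenerate, we also prove that the degenerate equation itself has a unique Sobolev solution that is semiconvex in the accumulated reward and grows polynomially. The drift and the running reward may be merely measurable in time and space. In the risk-averse case this gives a verification theorem. Examples show that an optimal strategy need not exist, and that the order $\ve$ cannot be improved for a risk-seeking investor.
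\end{abstract}

{\bf keywords:} mean-variance, degenerate Hamilton--Jacobi--Bellman equation, Sobolev solutions, vanishing viscosity, verification theorem.

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Mar} does not obey the dynamic programming principle, because a variance is not the expectation of a fixed reward. Li and Ng \cite{LN} and Zhou and Li \cite{ZL} dealt with this by embedding the problem in a family of linear-quadratic ones. For general diffusions, Aivaliotis and Veretennikov \cite{AV10} and Aivaliotis and Palczewski \cite{AP} combined a static optimisation with a standard control problem in which the accumulated reward is an extra state variable. This variable carries no noise, so the HJB equation is degenerate.

Our starting point is the paper \cite{AV} of Aivaliotis and Veretennikov, which treats running and terminal rewards together. There the degenerate equation is solved in the viscosity sense, without a verification theorem. A Sobolev solution is obtained after a noise of size $\ve$ is added to the extra variable \cite[Theorem 3.1]{AV}. For bounded Lipschitz coefficients and a nondegenerate diffusion, this changes the value by $O(\ve)$ and produces $O(\ve)$-optimal strategies \cite[Theorems 4.3 and 5.3]{AV}.

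Miller and Yang \cite{MY} perturb all coordinates, for a wider class of risk measures, and their bound is also linear in the size of the noise. Berry, Bonalli and Pfeiffer \cite{BBP} obtain classical solutions of a degenerate equation of the same type. Their data are more regular, and neither the diffusion nor the drift of the extra variable is controlled. Krylov's theory of degenerate Bellman equations \cite[Chapter 4]{Kry} uses twice differentiable data, while the Sobolev theory for measurable coefficients \cite{DKL,dF,DW} concerns nondegenerate equations. For first-order equations with uniformly convex Hamiltonians and semiconcave data, the sharp rate of vanishing viscosity is $\ve^2|\log\ve|$ in our normalisation \cite{CD}. The Hamiltonian here is not uniformly convex.

Let $A$ be a compact metric space, and consider in $\R^d$ the equation
\begin{equation}\label{sde}
dX_t=b(\alpha_t,t,X_t)\,dt+\sigma(\alpha_t,t,X_t)\,dW_t,\quad t_0\le t\le T,\qquad X_{t_0}=x.
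\end{equation}
A \emph{strategy} $\alpha\in\mathcal A$ consists of a filtered probability space, a Wiener process $(W,\tW)$ in $\R^d\times\R$ relative to the filtration and vanishing at $t_0$, a progressively measurable $A$-valued process $(\alpha_t)$, and an adapted solution $X$ of \eqref{sde}. In particular, the control may depend on $\tW$. For $\ve\ge0$ put
\[
Y^\ve_t=\int_{t_0}^tf(\alpha_s,s,X_s)\,ds+\ve\tW_t,\qquad G^\ve=Y_T^\ve+\Phi(X_T),\qquad \tau=T-t_0,
\]
\[
v^{\ve,\alpha}=EG^\ve-\theta\Var G^\ve,\qquad v^\ve=v^\ve(t_0,x)=\sup_{\alpha\in\mathcal A}v^{\ve,\alpha}.
\]
We omit the index $\ve$ when it is zero, so $v$ is the mean-variance value. The investor is risk averse if $\theta>0$ and risk seeking if $\theta<0$. Throughout, $b,\sigma,f$ have linear growth, and $\Phi$ is continuous with polynomial growth. We prove the following.

\begin{enumerate}
\item If $\sigma$ is continuous and nondegenerate, the degenerate equation itself has a unique Sobolev solution of polynomial growth that is semiconvex in the extra variable (Theorem \ref{sob}). All of $b,\sigma,f$ may be controlled, and $b,f$ need only be measurable in $(t,x)$.

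\item If $\theta>0$, then without smoothness or nondegeneracy
\[
0\le v-v^\ve\le\theta\tau\ve^2
\]
(Theorem \ref{rate}). Neither bound can be improved, even under the hypotheses of \cite{AV} (Theorem \ref{sharp}). For $\theta<0$ the order $\ve$ is sharp (Proposition \ref{seek}).

\item If $\theta>0$ and $\alpha^\ve$ is optimal for $v^\ve$, then $\alpha^\ve$ is $2\theta\tau\ve^2$-optimal for $v$, and
\[
\tfrac12\theta\tau\ve^2\le(v-v^\ve)+(v-v^{\alpha^\ve})\le3\theta\tau\ve^2
\]
(Theorem \ref{sum}). So the total error has exact order $\ve^2$ in every model where such strategies exist. They do exist if $\sigma$ is continuous and nondegenerate.

\item For such $\sigma$ and $\theta>0$, the degenerate equation yields a necessary and sufficient condition for optimality, and $O(\ve^2)$-optimal strategies (Theorem \ref{ver}). An optimal strategy may fail to exist (Proposition \ref{none}).
\end{enumerate}

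For a strategy that ignores $\tW$, the noise costs exactly $\theta\tau\ve^2$. The difficulty is that the strategies given by the regularised equation do use $\tW$. This creates a term $\ve\Cov(G,\tW_T)$, which \cite{AV} bounds by the Cauchy--Schwarz inequality. We instead reveal $\tW_T$ to the controller in advance, in the spirit of information relaxation \cite{BSS}. The noise then becomes a shift of the static parameter, and the static optimisation absorbs it.

Three other ideas are borrowed. The extra variable is treated as a parameter in parabolic estimates, as in \cite{BBP}. Semiconvexity is the classical uniqueness condition of Douglis and Kruzhkov for first-order equations. Feedbacks perturbed by an auxiliary Wiener process go back to \cite[Chapter 5]{Kry}.

Our Sobolev result asks for continuity of $\sigma$ in $t$. This is assumed in Sections 4 and 5 of \cite{AV}, but not in \cite[Theorem 3.1]{AV}. We need it for the parabolic estimates quoted below.

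\section{Mean-Variance Control}

The following assumptions are always in force.
\begin{enumerate}
\item[{\bf (A$_G$)}]
\begin{itemize}
\item $b,\sigma,f$ are Borel in $(a,t,x)$ and continuous in $a$, and $\Phi$ is continuous.
\item $|b|+\|\sigma\|+|f|\le K(1+|x|)$ and $|\Phi(x)|\le K(1+|x|)^K$.
\item For each $(t_0,x)$ there is at least one strategy.
\end{itemize}
\end{enumerate}
They imply $E\sup_t|X_t|^r\le N_r(1+|x|)^r$ for every $r\ge1$, uniformly over strategies. The letter $N$ denotes constants that may change from line to line.

Let $g(z)=z-\theta z^2$, and define
\[
V^\ve(t_0,x,y)=\sup_{\alpha\in\mathcal A}Eg(y+G^\ve).
\]
We write $V^\ve(y)$ when $(t_0,x)$ is fixed. The expression $V^\ve(t_0,x,0,\psi)-\theta\psi^2$ of \cite{AV} is our $V^\ve(\psi)-\psi$, so the static parameter is simply the initial value of the extra variable. Expanding the square gives
\begin{gather}
Eg(y+G^\ve)-y=v^{\ve,\alpha}-\theta(y+EG)^2,\label{id}\\
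V^\ve(y)+\theta y^2-y=\sup_\alpha\big\{EG-\theta E(G^\ve)^2-2\theta y\,EG\big\}.\label{cvx}
\end{gather}
By \eqref{cvx}, $V^\ve+\theta y^2$ is convex in $y$. Moreover $V^\ve$ and $V^\ve_y$ grow at most polynomially in $(x,y)$, uniformly in $\ve\le1$.

\begin{Lemma}\label{rep}
If $\theta>0$, then $v^\ve=\max_y\{V^\ve(y)-y\}$. If $\theta<0$, then $v^\ve=\min_y\{V^\ve(y)-y\}$.
\end{Lemma}
\begin{proof}
The extrema are attained, since $V^\ve(y)-y=-\theta y^2+O(1+|y|)$ is continuous. For $\theta>0$, take suprema in \eqref{id}.

For $\theta<0$, the minimum of \eqref{id} in $y$ is $v^{\ve,\alpha}$. The left side of \eqref{id} is convex in $y$ and affine in the pair $(EG^\ve,E(G^\ve)^2)$. These pairs form a bounded set, which is convex because one can choose between two strategies by tossing a coin at time $t_0$. Apply the minimax theorem to its closure.
\end{proof}

Thus for $\theta<0$ the supremum over $\psi$ in \cite{AV} should be an infimum. Under the Lipschitz conditions of \cite{AV}, $V^\ve$ is unchanged if the probability space is fixed (see \cite[Remark 2.3]{AV} and \cite[Chapter IV]{FS}). For $\theta>0$, our $v$ and $v^\ve$ are then the value functions of that paper.

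\begin{Lemma}\label{cond}
Suppose that the space of a strategy carries a scalar process $B$ such that $(W,\tW,B)$ is a Wiener process relative to the filtration. Then, almost surely,
\[
E[g(y+G^\ve)\mid B_T]\le V^\ve(y)\quad\text{for all }y.
\]
Also, for every strategy, almost surely $E[g(y+G)\mid\tW_T]\le V(y)$ for all $y$.
\end{Lemma}
\begin{proof}
For each $s$, the $\sigma$-field $\mathcal F_s$, the increments of $(W,\tW)$ after $s$, and the increments of $B$ after $s$ are jointly independent. So the increments of $(W,\tW)$ after $s$ are independent of $\mathcal F_s\vee\sigma(B_T)$.

Let $D\in\sigma(B_T)$ have positive probability. It follows that $(W,\tW)$ is an $(\mathcal F_t)$-Wiener process under $P(\cdot\mid D)$. This measure is absolutely continuous with respect to $P$, so stochastic integrals are unchanged and \eqref{sde} still holds. We have obtained another strategy, whence
\[
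E[g(y+G^\ve);D]\le V^\ve(y)P(D).
\]
This proves the first inequality for rational $y$. Its left side is a quadratic polynomial in $y$ and its right side is continuous, so it holds for all $y$.

For the second inequality, take $\ve=0$ and $B=\tW$, and adjoin an independent Wiener process to play the role of $\tW$.
\end{proof}

\begin{Lemma}\label{sand}
Let $0\le\ve<\ve'$ and $\eta^2=\ve'^2-\ve^2$. Let $\xi$ be centred Gaussian with variance $\eta^2\tau$. Then, for every real $\theta$,
\[
V^\ve(y)-\theta\tau\eta^2\le V^{\ve'}(y)\le EV^\ve(y+\xi).
\]
In particular, $V^\ve\to V$ locally uniformly on $[0,T]\times\R^{d+1}$ as $\ve\to0$.
\end{Lemma}
\begin{proof}
Given a strategy, adjoin an independent Wiener process $B$ and replace $\tW$ by $(\ve\tW+\eta B)/\ve'$. The new strategy has $\ve'$-reward $G^\ve+\eta B_T$, and
\[
Eg(y+G^\ve+\eta B_T)=Eg(y+G^\ve)-\theta\tau\eta^2.
\]
This gives the lower bound.

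Conversely, take a strategy with auxiliary process $\tW'$. Adjoin an independent Wiener process $B'$ and set
\[
\tW=(\ve\tW'+\eta B')/\ve',\qquad B=(\eta\tW'-\ve B')/\ve'.
\]
Then $(W,\tW,B)$ is a Wiener process and $\ve'\tW'=\ve\tW+\eta B$. Apply Lemma \ref{cond} at the point $y+\eta B_T$ and take expectations.

The last assertion follows from the two bounds and the polynomial growth of $V_y$.
\end{proof}

\section{Sobolev Solutions}

In this section $\theta$ is any real number, and we add the following assumption.
\begin{enumerate}
\item[{\bf (A$_N$)}] The matrix $\sigma$ is continuous in $(a,t,x)$, and $\sigma\sigma^T$ is positive definite at every point.
\end{enumerate}
Write
\[
L^au=\tfrac12\tr\big(\sigma\sigma^T(a,t,x)u_{xx}\big)+b(a,t,x)\cdot u_x+f(a,t,x)u_y.
\]
The degenerate HJB equation is
\begin{equation}\label{hjb}
u_t+\sup_{a\in A}L^au=0\quad\text{a.e.},\qquad u(T,x,y)=g(y+\Phi(x)).
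\end{equation}
Let $\mathcal W$ be the class of continuous functions $u$ of polynomial growth on $[0,T]\times\R^{d+1}$ such that
\begin{itemize}
\item the generalised derivatives $u_t,u_x,u_{xx}$ belong to $L_{p,loc}([0,T)\times\R^{d+1})$ for all $p<\infty$;
\item $u+\Lambda y^2$ is convex in $y$ for some constant $\Lambda$.
\end{itemize}
The second condition makes $u_y$ locally bounded.

\begin{Theorem}\label{sob}
Under (A$_G$) and (A$_N$), $V$ is the unique solution of \eqref{hjb} in $\mathcal W$. As $\ve\to0$,
\[
(V^\ve_t,\,V^\ve_x,\,V^\ve_{xx},\,V^\ve_y,\,\ve^2V^\ve_{yy})\to(V_t,\,V_x,\,V_{xx},\,V_y,\,0)
\]
in $L_{p,loc}([0,T)\times\R^{d+1})$ for every $p<\infty$.
\end{Theorem}

We first state the known results that we use. Let $Q\subset\R^{1+n}$ be the product of a bounded interval and a ball. Let $Q'\Subset Q$ and $p>n+1$. Consider
\[
F[u]=u_t+\sup_{a\in A}\big\{\tfrac12\tr(c\,u_{zz})+\beta\cdot u_z+h\big\}.
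\]
Here $c(a,t,z)$ is continuous and positive definite on $A\times\bar Q$. The functions $\beta$ and $h$ are Borel and continuous in $a$, $\beta$ is bounded, and $\bar h=\sup_a|h|\in L_p(Q)$.

\begin{enumerate}
\item[(F1)] For smooth data on the lateral and terminal boundary, $F[u]=0$ has a unique solution in $W^{1,2}_p(Q)$ \cite[Theorem 1.1 and Remark 1.3]{DKL}.

\item[(F2)] If $u\in W^{1,2}_p(Q)$ and $F[u]=0$, then
\[
\|u\|_{W^{1,2}_p(Q')}\le N\big(\|\bar h\|_{L_p(Q)}+\sup_Q|u|\big).
\]
The constant depends only on $n,p,Q,Q'$, $\sup|\beta|$, and the ellipticity bounds and modulus of continuity of $c$. This is the interior form of the estimate in the same theorem; see also \cite{Wang,CKS}.

\item[(F3)] Let $\hat c(t,z)$ be measurable, bounded and uniformly elliptic. Then, for $w\in W^{1,2}_{n+1}(Q)$,
\[
\int_{Q'}|w_{zz}|^q\le N\big(\sup_Q|w|+\|w_t+\tfrac12\tr(\hat c\,w_{zz})\|_{L_{n+1}(Q)}\big)^q,
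\]
where $q\in(0,1]$ and $N$ depend only on $n,Q,Q'$ and the ellipticity bounds. This is the parabolic version of Lin's estimate \cite[Lemma 5.5]{DKL}.

\item[(F4)] Let $Z$ be an It\^o process in $\R^n$. Suppose that up to a stopping time $\zeta\le T$ it is bounded, its coefficients are bounded, and its diffusion is uniformly nondegenerate. Then $E\int_{t_0}^\zeta|h(s,Z_s)|\,ds\le N\|h\|_{L_{n+1}}$ for Borel $h$. It\^o's formula holds up to $\zeta$ for functions in $W^{1,2}_p$ with $p>n+2$ \cite[Sections 2.2 and 2.10]{Kry}.

\item[(F5)] An SDE with Borel coefficients of linear growth and locally uniformly nondegenerate diffusion has a weak solution. The bounded case is \cite[Theorem 2.6.1]{Kry}. The general case follows by truncation, tightness and (F4); see also \cite{RS}.
\end{enumerate}

\begin{Lemma}\label{stab}
Let $F_j$ be obtained from $F$ by replacing $h$ with $h_j$. Suppose that, for all $p<\infty$, we have $\bar h\in L_p(Q)$, $\sup_a|h_j-h|\to0$ in $L_p(Q)$, and $u_j\in W^{1,2}_p(Q)$. If $F_j[u_j]=0$ and $u_j\to u$ uniformly, then $u_j\to u$ in $W^{1,2}_{p,loc}(Q)$ for all $p<\infty$, and $F[u]=0$.
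\end{Lemma}
\begin{proof}
By (F2), the sequence is locally bounded in every $W^{1,2}_p$. By interpolation, the gradients converge in every $L_{p,loc}$.

Put $w=u_j-u_l$. A difference of two maxima lies between the differences evaluated at the two maximisers. Choosing the maximisers measurably and taking a convex combination, we find a measurable $\hat c$, with the same ellipticity bounds as $c$, such that
\[
|w_t+\tfrac12\tr(\hat c\,w_{zz})|\le N|w_z|+\sup_a|h_j-h_l|.
\]
By (F3), the Hessians are locally Cauchy in measure. They are locally bounded in every $L_p$, so they converge in every $L_{p,loc}$. The equations give the convergence of the time derivatives, and we pass to the limit.
\end{proof}

Now let $u\in\mathcal W$ solve \eqref{hjb}. Fix Borel versions of its derivatives, changing $u_t$ on a null set so that the equation holds everywhere. Put
\begin{equation}\label{gap}
\Gamma(a,t,x,y)=-(u_t+L^au)(t,x,y)\ge0,
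\end{equation}
and let $a^*(t,x,y)$ be any Borel function with $\Gamma(a^*,t,x,y)=0$. The law of $(X,Y)$ may be singular, so (F4) does not apply to this pair. Averaging over the initial value $y$ avoids the problem.

\begin{Lemma}\label{ito}
Fix $(t_0,x)$ with $t_0<T$.
\begin{itemize}
\item[(a)] For every strategy and almost every $y$,
\[
u(t_0,x,y)-Eg(y+G)=E\int_{t_0}^T\Gamma(\alpha_s,s,X_s,y+Y_s)\,ds.
\]
\item[(b)] For every $y$ and $\ve>0$ there is a strategy with $\alpha_s=a^*(s,X_s,y+Y^\ve_s)$. Every such strategy satisfies
\[
Eg(y+G^\ve)\ge u(t_0,x,y)-\Lambda\tau\ve^2.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
Let $u^\delta$ be a mollification of $u$ in all variables, with a nonnegative kernel that uses only later times. Then $u^\delta\to u$ locally uniformly on $[0,T)\times\R^{d+1}$, and $u^\delta_{yy}\ge-2\Lambda$. Moreover,
\[
R_\delta:=|u^\delta_t-u_t|+|u^\delta_x-u_x|+|u^\delta_{xx}-u_{xx}|+|u^\delta_y-u_y|\to0
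\]
in every $L_{p,loc}$.

(a) Let $\zeta$ be the minimum of a time $T'<T$ and the exit time of $X$ from a ball. The process $Y$ is bounded up to $\zeta$. It\^o's formula gives
\[
u^\delta(t_0,x,y)-Eu^\delta(\zeta,X_\zeta,y+Y_\zeta)=-E\int_{t_0}^\zeta(u_t^\delta+L^{\alpha_s}u^\delta)(s,X_s,y+Y_s)\,ds.
\]
Let $I$ be a bounded interval. For a larger bounded interval $I'$,
\[
\int_IE\int_{t_0}^\zeta R_\delta(s,X_s,y+Y_s)\,ds\,dy\le E\int_{t_0}^\zeta\Big(\int_{I'}R_\delta(s,X_s,y')\,dy'\Big)ds.
\]
The right side tends to zero by (F4), applied to $X$ alone. Hence, for almost every $y$,
\[
u(t_0,x,y)-Eu(\zeta,X_\zeta,y+Y_\zeta)=E\int_{t_0}^\zeta\Gamma(\alpha_s,s,X_s,y+Y_s)\,ds.
\]
Let the radius of the ball tend to infinity and $T'\uparrow T$ along a sequence. Use monotone convergence on the right. On the left, use dominated convergence, which is justified by polynomial growth and the moment bounds.

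(b) The strategy exists by (F5), applied to $Z=(X,y+Y^\ve)$. Let $\zeta$ be the minimum of $T'<T$ and the exit time of $Z$ from a ball. Since $\Gamma(a^*,\cdot)=0$ and $u^\delta_{yy}\ge-2\Lambda$,
\[
Eu^\delta(\zeta,Z_\zeta)-u^\delta(t_0,x,y)\ge-NE\int_{t_0}^\zeta R_\delta(s,Z_s)\,ds-\Lambda\ve^2E(\zeta-t_0).
\]
Let $\delta\to0$, using (F4) for $Z$. Then remove the localisation as in (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sob}]
Extend the coefficients to $t\in[-1,0]$ by their values at $0$, so that $0$ is an interior time.

\emph{Step 1: the regularised equation.} Fix $\ve\in(0,1]$. Put $z=(x,y)$, $Z=(X,y+Y^\ve)$ and $\Psi(z)=g(y+\Phi(x))$. Choose smooth $\Psi_j$ with $|\Psi_j-\Psi|\le1/j$. By (F1), the equation
\begin{equation}\label{reg}
u_t+\sup_aL^au+\tfrac12\ve^2u_{yy}=0
\end{equation}
has a solution $u_j$ in $(-1,T)\times\{|z|<j\}$ with boundary data $\Psi_j$. By uniqueness, $u_j$ belongs to every $W^{1,2}_p$.

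Let $\zeta_j$ be the minimum of $T$ and the exit time of $Z$ from $\{|z|<j\}$. By (F4), $u_j(t_0,z)\ge E\Psi_j(Z_{\zeta_j})$ for every strategy. Equality holds for the strategy that (F5) associates with a Borel maximiser in \eqref{reg}, extended by a constant outside the cylinder. Also, for some $r$,
\[
|E\Psi_j(Z_{\zeta_j})-E\Psi(Z_T)|\le\frac1j+NE\big[(1+\sup_t|Z_t|)^r;\ \sup_t|Z_t|\ge j\big].
\]
This tends to zero uniformly over strategies and bounded sets of initial points. So $u_j\to V^\ve$ locally uniformly, up to time $T$. Thus $V^\ve$ is continuous and has terminal value $\Psi$. By Lemma \ref{stab}, it solves \eqref{reg} and belongs to every $W^{1,2}_{p,loc}$ in the variables $(t,z)$. By Lemma \ref{sand}, $V$ is continuous too.

\emph{Step 2: estimates independent of $\ve$.} Fix cylinders $Q'\Subset Q\Subset(-1,T)\times\R^d$ and an interval $I=(-R,R)$. For $|y_0|\le R+1$ put $w(t,x,\eta)=V^\ve(t,x,y_0+\ve\eta)$. In $Q\times(-2,2)$,
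\[
w_t+\sup_a\big\{\tfrac12\tr(\sigma\sigma^Tw_{xx})+\tfrac12w_{\eta\eta}+b\cdot w_x+h\big\}=0,
\]
where $h=f(a,t,x)V^\ve_y(t,x,y_0+\ve\eta)$ is regarded as a given function. The second-order part does not depend on $\ve$. By \eqref{cvx}, $w$ and $h$ are bounded uniformly in $\ve$ and $y_0$. So (F2), applied on finitely many cylinders, bounds the $W^{1,2}_p$ norm of $w$ on $Q'\times(-1,1)$ uniformly.

Note that $w_{\eta\eta}=\ve^2V^\ve_{yy}$. Integrating the $p$-th power of the bound over $y_0$ gives
\begin{equation}\label{unif}
\sup_{0<\ve\le1}\int_{Q'\times I}\big(|V^\ve_t|^p+|V^\ve_x|^p+|V^\ve_{xx}|^p+|\ve^2V^\ve_{yy}|^p\big)<\infty
\end{equation}
for all $p<\infty$ and all such $Q'$ and $I$.

\emph{Step 3: the limit.} Since $V^\ve_{yy}+2\theta\ge0$ and $V^\ve_y$ is locally bounded uniformly in $\ve$, we have $\int_{Q\times I}|V^\ve_{yy}|\le N$. So $\ve^2V^\ve_{yy}\to0$ in $L_{1,loc}$, and by \eqref{unif} in every $L_{p,loc}$. By convexity and Lemma \ref{sand}, $V^\ve_y\to V_y$ almost everywhere along any sequence $\ve\to0$. This convergence also holds in every $L_{p,loc}$, by boundedness.

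By Fubini's theorem, every sequence $\ve\to0$ therefore has a subsequence along which, for almost every $y\in I$,
\[
\sup_a\big|fV^\ve_y+\tfrac12\ve^2V^\ve_{yy}-fV_y\big|(\cdot,\cdot,y)\to0\quad\text{in every }L_p(Q).
\]
For almost every $y$, the sections $V^\ve(\cdot,\cdot,y)$ lie in every $W^{1,2}_p(Q)$. They solve Bellman equations in $(t,x)$ with free terms $fV^\ve_y+\frac12\ve^2V^\ve_{yy}$. Lemma \ref{stab}, with $n=d$, shows that they converge in $W^{1,2}_p(Q')$.

Hence $V^\ve_t,V^\ve_x,V^\ve_{xx}$ converge in measure on $Q'\times I$, and by \eqref{unif} in every $L_p(Q'\times I)$. The limits are the generalised derivatives of $V$, so the whole family converges. Passing to the limit in \eqref{reg}, we see that $V\in\mathcal W$, with $\Lambda=\theta$, and that $V$ solves \eqref{hjb}.

\emph{Step 4: uniqueness.} Let $u\in\mathcal W$ solve \eqref{hjb}. By Lemma \ref{ito}(a), each strategy satisfies $u(t_0,x,y)\ge Eg(y+G)$ for almost all $y$, and then for all $y$ by continuity. So $u\ge V$. By Lemma \ref{ito}(b), $u\le V^\ve+\Lambda\tau\ve^2$. Letting $\ve\to0$ gives $u\le V$.
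\end{proof}

\begin{Remark}
Uniqueness fails without semiconvexity. Take $d=1$, $b=\Phi=0$, $\sigma=\theta=1$ and $f=a\in[-1,1]$. With $s=|y-\frac12|-(T-t)$, we have $V=\frac14-(s^+)^2$. The locally Lipschitz function $V+(-s)^+$ also solves \eqref{hjb}.
\end{Remark}

\section{Properties of Value Functions}

Assumption (A$_N$) is not imposed in this section.

\begin{Theorem}\label{rate}
Assume (A$_G$) and $\theta>0$. For $0\le\ve\le\ve'$ and all $(t_0,x)$,
\[
0\le v^\ve-v^{\ve'}\le\theta\tau(\ve'^2-\ve^2).
\]
In particular, $0\le v-v^\ve\le\theta\tau\ve^2$.
\end{Theorem}
\begin{proof}
Subtract $y$ from the inequalities of Lemma \ref{sand}. Since $E\xi=0$, Lemma \ref{rep} gives
\[
V^\ve(y)-y-\theta\tau\eta^2\le V^{\ve'}(y)-y\le E\big[V^\ve(y+\xi)-(y+\xi)\big]\le v^\ve.
\]
Now maximise over $y$.
\end{proof}

Every constant strictly between the two bounds occurs, in models that satisfy all the hypotheses of \cite{AV}.

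\begin{Theorem}\label{sharp}
Let $\theta,T>0$ and $\gamma\in(0,1)$. There is a model with $d=2$, $A=[-1,1]$, smooth bounded Lipschitz $b,\sigma,f$, uniformly nondegenerate $\sigma\sigma^T$ and polynomial $\Phi$, and there is a point $x$, such that
\[
v(0,x)-v^\ve(0,x)=\gamma\,\theta T\ve^2+o(\ve^2),\qquad\ve\to0.
\]
\end{Theorem}
\begin{proof}
\emph{The model.} Choose $\lambda>0$ with $(1-e^{-\lambda T})/(\lambda T)=\gamma$. Put $r=T-t$ and $k(t)=e^{-\lambda r}$, so that $\int_0^Tk\,dt=\gamma T$. Define
\begin{gather*}
m=x_1+x_2^2+r,\qquad w=r+4rx_2^2+2r^2,\qquad\varphi=4x_2e^{-|x|^2},\\
\beta_2=-\frac{1-k}{r}\,m\,e^{-|x|^2},\qquad\beta_1=-k\varphi-2x_2\beta_2.
\end{gather*}
The quotient $(1-k)/r$ is smooth up to $r=0$. Set
\[
b=a\beta,\qquad f=a\varphi,\qquad\sigma=\mathrm{diag}\big(\sqrt{2-a^2},\,1\big),\qquad\Phi=x_1+x_2^2.
\]

\emph{An exact formula for the criterion.} Let $U=ky^2+2ym+m^2+w$. Then $U(T,x,y)=(y+\Phi(x))^2$ and $U_{x_1x_1}=2$. Direct differentiation gives
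\begin{gather*}
(\partial_t+\tfrac12\Delta_x)m=0,\qquad(\partial_t+\tfrac12\Delta_x)(m^2+w)=0,\\
\beta\cdot m_x=-k\varphi,\qquad\beta\cdot w_x=-2(1-k)m\varphi.
\end{gather*}
The second line implies
\[
\beta\cdot U_x+\varphi U_y=\varphi\big[-2k(y+m)-2(1-k)m+2ky+2m\big]=0.
\]
Therefore $U_t+L^aU=\lambda ky^2+1-a^2$. By It\^o's formula,
\[
E(y+G^\ve)^2=U(0,x,y)+\gamma T\ve^2+E\int_0^T\big[\lambda k(y+Y^\ve_t)^2+1-\alpha_t^2\big]dt.
\]
Take $x=(-T-\frac1{2\theta},0)$, so that $m(0,x)=-\frac1{2\theta}$. Substitute the last formula into the elementary identity
\[
v^{\ve,\alpha}=\max_y\{-\theta E(y+G^\ve)^2-y\}-\frac1{4\theta}.
\]
With $\bar v=m(0,x)-\theta w(0,x)$, we get for all $\ve\ge0$
\begin{equation}\label{ex}
\begin{gathered}
v^{\ve,\alpha}=\bar v-\gamma\theta T\ve^2-\theta\min_yC^\ve(\alpha,y),\\
C^\ve(\alpha,y)=k(0)y^2+E\int_0^T\big[\lambda k(y+Y^\ve_t)^2+1-\alpha_t^2\big]dt\ge0.
\end{gathered}
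\end{equation}

\emph{A strategy that cancels the noise.} For $\ve>0$, (F5) gives a strategy with $\alpha_t=-\mathrm{sgn}(\varphi(X_t)Y^\ve_t)$, where $\mathrm{sgn}\,0=1$. The process $S_t=Y^\ve_t/\ve$ satisfies
\[
dS_t^2=\big(1-2\ve^{-1}|\varphi(X_t)S_t|\big)dt+2S_t\,d\tW_t.
\]
Hence $E\int_0^T|\varphi(X_t)S_t|\,dt\le\ve T/2$ and $ES_t^2\le t$. It\^o's formula for $S^4$ then gives $ES_t^4\le3t^2$.

Since $|\alpha_t|=1$, the process $X$ has unit diffusion, and its drift is bounded independently of $\ve$. By Girsanov's theorem and the Cauchy--Schwarz inequality,
\[
\int_0^TP(|\varphi(X_t)|<\delta)\,dt\le N\Big(\int_0^TP(|\varphi(x+W_t)|<\delta)\,dt\Big)^{1/2}.
\]
The right side does not depend on $\ve$ and tends to zero with $\delta$, because $\varphi\ne0$ almost everywhere. So $S\to0$ in $dt\times P$ measure as $\ve\to0$. The fourth moment bound gives $E\int_0^TS_t^2\,dt\to0$, that is, $C^\ve(\alpha,0)=o(\ve^2)$.

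By \eqref{ex}, $v^\ve=\bar v-\gamma\theta T\ve^2+o(\ve^2)$. Theorem \ref{rate} then gives $v=\bar v$.
\end{proof}

Risk aversion is essential for the quadratic rate.

\begin{Proposition}\label{seek}
Assume (A$_G$) and $\theta<0$. With $D=\sup_\alpha EG-\inf_\alpha EG$,
\[
0\le v^\ve-v-|\theta|\tau\ve^2\le|\theta|D\sqrt\tau\,\ve.
\]
For each $\theta<0$ there is a nondegenerate model with bounded Lipschitz data in which $v^\ve-v\ge c\ve$ for some $c>0$ and all $\ve>0$.
\end{Proposition}
\begin{proof}
By \eqref{cvx}, $V(y)+\theta y^2$ is the sum of a linear function and a $|\theta|D$-Lipschitz function. So Lemma \ref{sand} gives
\[
0\le V^\ve(y)-V(y)-|\theta|\tau\ve^2\le|\theta|D\sqrt\tau\,\ve.
\]
The first assertion now follows from Lemma \ref{rep}.

For the example, take $d=1$, $t_0=0$, $T=2$, $b=\Phi=0$, $\sigma=1$ and $A=[-1,1]$. Let $f=2Ha(t-1)^+$ with $H=1/|\theta|$. Then $|G|\le H$, so
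\[
v^\alpha\le EG+|\theta|\big(H^2-(EG)^2\big).
\]
The right side is largest when $EG=H/2$. Choose $q$ with $P(\tW_1>q)=3/4$. On $[1,2]$ use $\alpha=1$ if $\tW_1>q$, and $\alpha=-1$ otherwise. Then $G=\pm H$ and $EG=H/2$, so $v^\alpha=v$. Finally, $v^{\ve,\alpha}\ge v+2|\theta|\ve\Cov(G,\tW_2)$, and this covariance is positive.
\end{proof}

\section{Optimal Strategies}

Throughout this section $\theta>0$ and $t_0<T$.

\begin{Definition}
A strategy is $\kappa$-optimal for $v^\ve$ if $v^{\ve,\alpha}\ge v^\ve-\kappa$. It is optimal if this holds with $\kappa=0$.
\end{Definition}

\subsection{Strategies from the regularised problem}

\begin{Lemma}\label{tri}
Assume (A$_G$). For every strategy and every $\ve\ge0$, each of the three numbers
\[
\sqrt{v-v^\alpha},\qquad\sqrt{v-v^{\ve,\alpha}},\qquad\ve\sqrt{\theta\tau}
\]
is at most the sum of the other two. In particular, a $\kappa$-optimal strategy for $v^\ve$ is $(4\theta\tau\ve^2+2\kappa)$-optimal for $v$.
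\end{Lemma}
\begin{proof}
Put $M=E[G\mid\tW_T]$ and $\Sigma=\Var(G\mid\tW_T)$. Lemma \ref{cond} at $y=-M$, together with Lemma \ref{rep}, gives $M-\theta\Sigma\le v$ almost surely. So $r:=E[v-M+\theta\Sigma]\ge0$. By the law of total variance,
\[
v-v^{\ve,\alpha}=r+\theta E\big(M-EG+\ve\tW_T\big)^2.
\]
This is the squared length of the vector $\big(\sqrt r,\ \sqrt\theta\,(M-EG+\ve\tW_T)\big)$ in $\R\times L_2(P)$. The distance from this vector to the one with $\ve=0$ is $\ve\sqrt{\theta\tau}$. The triangle inequalities give the first assertion.

If $\alpha$ is $\kappa$-optimal for $v^\ve$, then $v-v^{\ve,\alpha}\le\theta\tau\ve^2+\kappa$ by Theorem \ref{rate}. Hence $v-v^\alpha\le2(\theta\tau\ve^2+\kappa)+2\theta\tau\ve^2$.
\end{proof}

When $\alpha^\ve$ is optimal for $v^\ve$, we normalise the error of the value and the loss of the strategy by
\[
e(\ve)=\frac{v-v^\ve}{\theta\tau\ve^2}\in[0,1],\qquad\ell(\ve)=\frac{v-v^{\alpha^\ve}}{\theta\tau\ve^2}.
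\]

\begin{Theorem}\label{sum}
Assume (A$_G$) and $\theta>0$.
\begin{itemize}
\item[(i)] If $\ve>0$ and $\alpha^\ve$ is optimal for $v^\ve$, then
\[
\big(1-\sqrt{e(\ve)}\big)^2\le\ell(\ve)\le1+e(\ve).
\]
In particular, $\ell(\ve)\le2$ and $\frac12\le e(\ve)+\ell(\ve)\le3$.
\item[(ii)] If an optimal $\alpha^s$ is chosen for each $s\in(0,\ve]$, then
\[
e(\ve)+\frac1\ve\int_0^\ve\ell(s)\,ds=1.
\]
\item[(iii)] Under (A$_N$), an optimal strategy for $v^\ve$ exists for every $\ve>0$.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) The lower bound on $\ell$ follows from Lemma \ref{tri}. For the upper bound, consider
\[
\omega(s):=v^s-v+\theta\tau s^2=\sup_\alpha\big\{v^\alpha-v-2\theta s\Cov(G,\tW_T)\big\},\qquad s\ge0.
\]
This function is convex. By Theorem \ref{rate}, $0\le\omega(s)\le\theta\tau s^2$ and $\omega(s)-\theta\tau s^2$ is nonincreasing. So the right derivative of $\omega$ at $\ve$ is at most $2\theta\tau\ve$.

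The affine function that corresponds to $\alpha^\ve$ supports $\omega$ at $\ve$. Its slope $q$ therefore satisfies $q\le2\theta\tau\ve$, and
\begin{equation}\label{leg}
v-v^{\alpha^\ve}=\ve q-\omega(\ve).
\end{equation}
Since $\omega(\ve)=\theta\tau\ve^2(1-e(\ve))$, we get $\ell(\ve)\le1+e(\ve)$. The remaining bounds follow from $e\le1$ and $e+(1-\sqrt e)^2\ge\frac12$.

(ii) At every point $s$ where $\omega$ is differentiable, \eqref{leg} says that $(\omega(s)/s)'=\theta\tau\ell(s)$. The function $\omega(s)/s$ is locally Lipschitz for $s>0$ and tends to zero as $s\to0$. Integrate from $0$ to $\ve$.

(iii) Let $y$ maximise $V^\ve(y)-y$. Take a Borel maximiser in equation \eqref{reg} for $V^\ve$, and use it as a feedback for $(X,y+Y^\ve)$, which is possible by (F5). By (F4) and localisation as in Lemma \ref{ito}, $Eg(y+G^\ve)=V^\ve(y)$. Then \eqref{id} and Lemma \ref{rep} give $v^{\ve,\alpha}\ge v^\ve$.
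\end{proof}

\subsection{Strategies from the degenerate equation}

Let $\Gamma$ and $a^*$ be as in \eqref{gap}, with $u=V$. Thus $\Gamma(a,\cdot)$ is the amount by which the action $a$ falls short of the maximum in \eqref{hjb}.

\begin{Theorem}\label{ver}
Assume (A$_G$), (A$_N$) and $\theta>0$.
\begin{itemize}
\item[(i)] For any strategy, with $\bar y=-EG$,
\[
v-v^\alpha=\big[v-V(\bar y)+\bar y\big]+\lim_{\delta\downarrow0}\frac1{2\delta}\int_{\bar y-\delta}^{\bar y+\delta}E\int_{t_0}^T\Gamma(\alpha_s,s,X_s,y+Y_s)\,ds\,dy.
\]
The strategy is optimal for $v$ if and only if $\bar y$ maximises $V(y)-y$ and the limit is zero.
\item[(ii)] Let $y^*$ maximise $V(y)-y$. For every $\ve>0$ there is a strategy with
\[
\alpha_s=a^*(s,X_s,y^*+Y_s+\ve\tW_s),
\]
and every such strategy is $4\theta\tau\ve^2$-optimal for $v$.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) By Lemma \ref{ito}(a) and continuity in $y$, the limit exists and equals $V(\bar y)-Eg(\bar y+G)$. By \eqref{id}, this is $V(\bar y)-\bar y-v^\alpha$, which proves the identity. Both terms on its right side are nonnegative, the first by Lemma \ref{rep}. This gives the criterion.

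(ii) Apply Lemma \ref{ito}(b) with $\Lambda=\theta$. Together with \eqref{id}, it gives
\[
v^{\ve,\alpha}\ge Eg(y^*+G^\ve)-y^*\ge v-\theta\tau\ve^2.
\]
By Lemma \ref{tri}, $\sqrt{v-v^\alpha}\le2\ve\sqrt{\theta\tau}$.
\end{proof}

The function $a^*$ does not depend on $\ve$, so a single solution of \eqref{hjb} serves for every level of accuracy. One cannot always reach accuracy zero.

\begin{Proposition}\label{none}
In the model of Theorem \ref{sharp}, no strategy is optimal for $v(0,x)$.
\end{Proposition}
\begin{proof}
We showed that $v=\bar v$. By \eqref{ex}, an optimal strategy would satisfy $C^0(\alpha,y)=0$ for some $y$. Then $y=0$, $Y\equiv0$, and $|\alpha_t|=1$ almost everywhere. Since $dY_t=\alpha_t\varphi(X_t)\,dt$, we get $\varphi(X_t)=0$ almost everywhere. So the second coordinate of $X$ vanishes identically. This is impossible, as its quadratic variation is $t$.
\end{proof}

This is the chattering phenomenon familiar from the calculus of variations. It occurs here although $A$ is convex and the diffusion is nondegenerate. Existence theorems such as \cite{HL} exclude it by a convexity assumption on the set of values of the coefficients.

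\section{Concluding Remarks}

When $\sigma$ is continuous and nondegenerate, the mean-variance HJB equation can be solved in Sobolev spaces as it stands. For a risk-averse investor, regularisation remains a useful way to construct strategies, since the regularised problem has an optimal strategy even when the original one has none. Its total error is then between $\frac12\theta\tau\ve^2$ and $3\theta\tau\ve^2$.

We have not treated Sobolev solvability when $\sigma$ is only measurable in time. The strategies that we construct are weak solutions, and we do not claim that they are strong. The constant in Theorem \ref{rate} is optimal, but we do not know whether the constants for strategies in Section 5 are.

\end{document}
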